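# Power Strip Packing with Individual Duration Bounds Is Hard to Approximate at Every Fixed Malleability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider supplying energy demands without interruption during $[0,1]$ so that the power peak is as small as possible. Demand $i$ may be given any duration between its own bounds $\ell_i$ and $r_i$, where $\rho\ell_i\le r_i\le 1$. Karbasioun, Shaikhet, Kranakis and Lambadaris gave an additive guarantee for common bounds and proposed individual bounds as an extension. We show that their guarantee survives when $\rho\ge2$. However, for every fixed integer $\rho\ge2$, however large, it is NP-hard to approximate the peak within a factor $1+\rho^{-O(\rho)}$. So unless P = NP, no finite malleability yields an approximation scheme, and their error term cannot be multiplied by an arbitrarily small constant. The proof constructs a tiling of a square that stays rigid although every tile may be stretched by the factor $\rho$. We also give a $\rho/(\rho-2)$-approximation for $\rho>2$, and an approximation scheme for common bounds with $r\ge2\ell$.

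## I. Introduction

### A. Motivations

A grid operator can reduce the power peak by shifting demands in time. If appliances accept a range of charging rates, the operator can also stretch and squeeze them. Malleability seems to remove the combinatorial difficulty from scheduling: when a row of demands misses the available time by a little, one rescales it at a small cost. It is therefore natural to expect that sufficiently malleable demands can be scheduled within any prescribed accuracy in polynomial time.

We show that this expectation is correct when all customers share the same duration bounds. It is wrong, at every fixed level of malleability, when each customer has their own.

### B. Model

Demand $i\in\{1,\dots,n\}$ has energy $A_i>0$ and a *window* $[\ell_i,r_i]\subset(0,1]$. All data are rational and written in binary. A policy $\pi$ serves demand $i$ on an interval $[\tau_i,\tau_i+s_i)\subset[0,1]$, with duration $s_i\in[\ell_i,r_i]$ and intensity $d_i=A_i/s_i$. The load $P^\pi(t)$ is the sum of the intensities active at time $t$, and $P^\pi_{\max}$ is its maximum.

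Power strip packing (PSP) asks for $P_{opt}=\min_\pi P^\pi_{\max}$. The minimum exists because the peak is lower semicontinuous on a compact set of policies. In traditional strip packing (TSP), the rectangles $s_i\times d_i$ must be placed without overlap in a strip of width 1, and $H_{opt}$ is the optimal height. With $A=\sum_iA_i$,

$$L:=\max\{A,\ \max_i A_i/r_i\}\le P_{opt}\le H_{opt}.$$

An instance is *$\rho$-malleable* if $r_i\ge\rho\ell_i$ for all $i$. If the bounds $\ell_i$ are dropped, the problem is trivial: serving the demands one after another at intensity $L$ is optimal.

### C. Related literature

For a common window $[\ell,r]$, Karbasioun et al. [1] give a linear-time policy with peak at most $P_{opt}+A_{\max}/\ell$. When $(\ell,r)$ lies in their "good region", which contains all pairs with $r\ge2\ell$, the peak is at most $A+A_{\max}/\ell$. They propose individual windows as an extension, and study random demands of that kind in [2].

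For rigid demands ($\ell_i=r_i$), a ratio below $3/2$ is NP-hard [3], a ratio below $5/4$ is strongly NP-hard [4], and $3/2+\epsilon$ is achievable [5]. These lower bounds pass to any model that contains rigid demands, but not to $\rho$-malleable instances with large $\rho$. The usual reduction from Partition distinguishes two simultaneous demands from three, and its gap $3/(2\rho)$ disappears at $\rho=3/2$. We know of no earlier inapproximability result that holds for every $\rho$.

On the algorithmic side, a moldable version of PSP is treated in [6], and Jansen [7] gives an asymptotic scheme for malleable parallel tasks. Jansen and Land [8] obtain an approximation scheme for monotone moldable jobs, using the fact that such jobs can be compressed slightly at a small cost. Our example cannot be compressed at all.

We use the correspondence between tilings and electrical networks [9]. Abrams and Kenyon [10] show that a suitably oriented network can realize any prescribed energies, which is the flexibility that our construction must defeat. The rapidly decreasing levels in Section V are the device used for Even-Odd Partition [11]. Appendix A uses a quantitative form of the Schwartz–Zippel argument [12]. The algorithms adapt list scheduling on nested slots [13] and linear grouping [14].

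Section II states the results. Section III constructs the rigid example, Section IV gives the algorithms, and Section V proves the main theorem.

## II. Main results

**Theorem 1.** *Fix integers $\rho,m\ge2$, and put $M=8\rho m^2$ and $\varepsilon=M^{-44M}$. Consider instances with $A=1$ in which every demand satisfies $r_i=\rho\ell_i\le1/m$ and $A_i/\ell_i\le2/m$. It is NP-hard to distinguish*

$$P_{opt}=H_{opt}=1\qquad\text{from}\qquad H_{opt}\ge P_{opt}>1+\varepsilon .$$

Taking $m=2$ gives $\varepsilon=\rho^{-O(\rho)}$. Unless P = NP, neither PSP nor TSP has a polynomial-time approximation scheme on $\rho$-malleable instances, and no polynomial-time algorithm guarantees the peak $P_{opt}+\varepsilon\max_iA_i/\ell_i$. Larger values of $m$ show that hardness persists, with a smaller gap, when all demands are short and small compared with the average load.

**Theorem 2.** *For $\rho$-malleable instances, one can find in polynomial time*

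*(a) if $\rho\ge2$, a policy with peak at most $A+2\max_iA_i/r_i\le A+\max_iA_i/\ell_i$;*

*(b) if $\rho>2$, a policy with peak at most $\frac{\rho}{\rho-2}L\le\frac{\rho}{\rho-2}P_{opt}$.*

Thus the guarantee of [1] extends to individual windows with $\rho\ge2$. By Theorem 1, polynomial-time algorithms can improve its error term by at most a factor depending on $\rho$, unless P = NP. A common window behaves differently.

**Theorem 3.** *Suppose all demands have the same window $[\ell,r]$.*

*(a) For $r\ge2\ell$, PSP has a polynomial-time approximation scheme, even when $\ell$ and $r$ are part of the input.*

*(b) For every fixed rational pair with $3\ell\le r<1/2$ and $2r+\ell>1$, deciding whether $P_{opt}\le1$ is NP-hard.*

The pairs in (b) lie in the good region, and their ratio $r/\ell$ can be arbitrarily large.

## III. Lower bound: a rigid wall

Fix $\rho$ and $m$, and set

$$N=4\rho m,\qquad M=2Nm\ge64,\qquad Z=(N-1)(m-1),\qquad \nu=N+m-2\le M/4,$$

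$$\lambda=M^{-20M},\qquad\sigma=M^{-21M},\qquad\delta=M^{-22M},\qquad\varepsilon=\delta^2 .$$

The wall is a slightly distorted grid with $N$ columns and $m$ rows. It has $Nm$ *cells* and one tiny square, called a *pin*, at each of the $Z$ interior crossings. In total there are fewer than $M$ tiles.

The idea is to count degrees of freedom. Each pin removes one degree of freedom from any nearly flat schedule, wherever it is placed. Only $\nu$ remain, which is exactly the number of parameters of the grid. If the grid is generic, this forces a polynomial identity, and unique factorization then recovers the shapes of the cells.

### A. Graphs and a generic grid

Consider directed multigraphs on vertices $1,\dots,w$, where $w\le2M$, with one labelled edge for each cell and each pin. Call such a graph *admissible* if, ignoring directions,

- the pins form a forest in which vertices $1$ and $w$ lie in different trees, and
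- the cells form a connected spanning subgraph.

There are at most $(2M)^{2M}\le M^{3M}$ admissible graphs. For each of them we attach two affine forms to every cell $(i,j)$.

*Duration forms.* The pin forest has $w-Z$ trees, counting isolated vertices. Give the tree of vertex $1$ the value $0$ and the tree of vertex $w$ the value $1$. Give each of the other $w-Z-2$ trees a new variable as its value. Let $S_{ij}$ be the value at the head of cell $(i,j)$ minus the value at its tail.

*Intensity forms.* Fix a spanning tree made of cells, and give a new variable to each of the $Nm-w+1$ cells outside it. These values extend uniquely to a signed flow of value 1 from vertex $1$ to vertex $w$ that uses cells only. Let $H_{ij}$ be this flow on cell $(i,j)$. For a tree edge, it is read off from the cut defined by that edge.

All coefficients of these forms, including the constant terms, lie in $\{0,\pm1\}$. The total number of variables is

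$$(w-Z-2)+(Nm-w+1)=\nu .$$

Call $(u,v)\in\mathbb R^N\times\mathbb R^m$ *balanced* if $\sum u_i=\sum v_j=1$, $|u_i-1/N|<M^{-3}$ for $i<N$, and $|v_j-1/m|<M^{-3}$ for $j<m$. Then every $u_i$ is within $M^{-2}$ of $1/N$, and every $v_j$ is within $M^{-2}$ of $1/m$.

**Lemma 1.** *There is a rational balanced pair $(u,v)$ with the following property. Suppose that an admissible graph and a point $z\in[0,2]^\nu$ satisfy*

$$|S_{ij}(z)H_{ij}(z)-u_iv_j|\le\lambda\quad\text{for all } i,j. \tag{1}$$

*Then each $|H_{ij}(z)|$ is within $M\lambda$ of $u_i$ or of $v_j$.*

The proof is in Appendix A. Fix such a pair. It depends only on $\rho$ and $m$.

### B. Construction

Assign the numbers $\sigma M^{-1},\dots,\sigma M^{-Z}$, in any order, to the pins as their sides $p_{ij}$, for $1\le i<N$ and $1\le j<m$. Put $p_{ij}=0$ for all other indices, and define

$$X_{i,j}=\sum_{k\le i}u_k+\sum_{k\ge j}p_{ik},\qquad Y_{i,j}=\sum_{k\le j}v_k+\sum_{k<i}p_{kj}.$$

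The tiles are

$$\text{cell }(i,j)=[X_{i-1,j},X_{i,j}]\times[Y_{i,j-1},Y_{i,j}],\qquad
\text{pin }(i,j)=[X_{i,j+1},X_{i,j}]\times[Y_{i,j},Y_{i+1,j}].$$

They tile the unit square. Indeed, a vertical line between $X_{i-1,1}$ and $X_{i,m}$ meets the cells $(i,1),\dots,(i,m)$. A vertical line between $X_{i,j+1}$ and $X_{i,j}$ meets the cells $(i,1),\dots,(i,j)$, then pin $(i,j)$, then the cells $(i+1,j+1),\dots,(i+1,m)$. In both cases the pieces partition $[0,1]$.

The widths of the cells in each row add up to 1. Cell $(i,j)$ has width within $\sigma$ of $u_i$, height within $\sigma$ of $v_j$, and area within $3\sigma$ of $u_iv_j$.

Turn each tile into a demand whose energy is its area, whose $\ell$ is its width, and whose $r$ is $\rho\ell$. These demands form the *wall*. They have total energy 1 and satisfy $r\le1/m$.

A pin of side $p$ has duration in $[p,\rho p]$ and intensity in $[p/\rho,p]$. Since $\rho\le M/32$, two facts hold in every schedule.

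**(P1)** The durations of all pins add up to at most $\sigma$, and so do their intensities.

**(P2)** For any nonempty set of pins, every signed sum of their durations, or of their intensities, has absolute value at least $M^3\delta$.

For (P2), let $p$ be the largest side in the set. The two kinds of sums have absolute value at least $p-\rho p/(M-1)$ and $p/\rho-p/(M-1)$, respectively. Both quantities exceed $p/M\ge\sigma M^{-M/2-1}\ge M^3\delta$.

### C. Rigidity

Call a demand *high* in a schedule if its intensity is at least $1/m-1/M$.

**Lemma 2.** *In every schedule of the wall inside $[0,1+\varepsilon]$ with peak at most $1+\varepsilon$, all cells are high.*

**Proof.** *Step 1: the graph of the schedule.* The start and end times cut $[0,1+\varepsilon]$ into fewer than $2M$ segments of constant load $P(t)$. Call a segment *long* if its length exceeds $\delta$. We have

$$\int_0^{1+\varepsilon}\bigl(1+\varepsilon-P(t)\bigr)\,dt=(1+\varepsilon)^2-1\le3\delta^2,$$

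and the integrand is nonnegative. Hence the load on every long segment is within $3\delta$ of 1.

Delete the interiors of the long segments. The remaining components, numbered $1,\dots,w$ from left to right, are our vertices. There are at most $2M$ of them, and each has length at most $2M\delta$. Each demand is an edge from the vertex containing its start to the vertex containing its end. All durations and intensities are at least $M^3\delta$, so every edge goes to a strictly later vertex.

Let $x_a$ be the left end of vertex $a$ for $a<w$, and let $x_w=1$. Then

$$|s_e-(x_{\mathrm{head}(e)}-x_{\mathrm{tail}(e)})|\le6M\delta\quad\text{for every edge } e. \tag{2}$$

For a vertex set $C$, let $f(C)$ be the total intensity leaving $C$ minus the total intensity entering it. For a single vertex, this is the load just after it minus the load just before it. Summing over $C$ gives

$$|f(C)-\mathbf 1_{1\in C}+\mathbf 1_{w\in C}|\le12M\delta. \tag{3}$$

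*Step 2: the graph is admissible.* By (2), a cycle of pins would give a signed sum of durations of absolute value at most $6M^2\delta$, contrary to (P2). So the pins form a forest. By (2) and (P1),

$$|x_a-x_b|\le\sigma+6M^2\delta\le2\sigma\quad\text{if } a,b \text{ lie in the same pin tree.} \tag{4}$$

In particular, vertices $1$ and $w$ lie in different trees.

Suppose the cells do not connect all vertices. Then there is a nonempty vertex set $C$, with $1\notin C$, that no cell enters or leaves. By (P1), $|f(C)|\le\sigma$, so (3) gives $w\notin C$. Now (3) and (P2) show that no pin enters or leaves $C$ either.

Consider the earliest vertex of $C$. No edge enters it. It contains an endpoint of some demand, so some edge leaves it, with intensity at least $M^3\delta$. This contradicts (3) for that single vertex.

*Step 3: applying Lemma 1.* Define $z\in[0,2]^\nu$ as follows. Set the variable of each pin tree to the time $x_a$ of one of its vertices. Set the variable of each cell outside the spanning tree to that cell's intensity.

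Let $s_{ij}$ and $d_{ij}$ be the duration and intensity of cell $(i,j)$. By (2) and (4),

$$|s_{ij}-S_{ij}(z)|\le5\sigma.$$

For a cell of the spanning tree, apply (3) to one side of its cut. The pins contribute at most $\sigma$, so for every cell

$$|d_{ij}-H_{ij}(z)|\le2\sigma.$$

The product $s_{ij}d_{ij}$ is the area of the cell, and $s_{ij}\le1$, $|H_{ij}(z)|\le3$. Therefore

$$|S_{ij}(z)H_{ij}(z)-u_iv_j|\le15\sigma+2\sigma+3\sigma\le\lambda .$$

By Lemma 1, $d_{ij}$ is within $2M\lambda$ of $u_i$ or of $v_j$. The window of the cell gives $d_{ij}\ge(v_j-\sigma)/\rho\ge3/N$, which excludes $u_i$. Hence $d_{ij}\ge v_j-2M\lambda\ge1/m-1/M$. ∎

**Corollary 1.** *The wall has $P_{opt}=H_{opt}=1$. Every policy with peak at most $1+\varepsilon$ gives every cell exactly its shortest duration. No such policy fits in an interval shorter than $1$.*

**Proof.** The tiling gives the first claim. Any $m+1$ high demands have total intensity above $1+\varepsilon$, so at most $m$ cells are active at a time. The shortest durations of the cells already add up to $m$. ∎

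## IV. Algorithms

### A. Individual windows

**Lemma 3.** *Demands of total energy $E$, with $r_i\ge2\ell_i$ and $\ell_i\le W$, can be scheduled in polynomial time in $[0,W]$ with peak at most $E/W+2\max_iA_i/r_i$.*

**Proof.** Let $s_i$ be the largest number $W2^{-k}\le r_i$ with integer $k\ge0$. Either $s_i=W\ge\ell_i$, or $s_i>r_i/2\ge\ell_i$.

Process the demands by nonincreasing $s_i$. Those with $s_i=W$ create a constant load of at most $E/W$. For each later demand, divide $[0,W]$ into slots of length $s_i$ and use a least loaded slot. The current load is constant on each slot, and its minimum is at most $E/W$. The demand adds less than $2A_i/r_i$.

The load can be stored as a list of dyadic pieces. An insertion adds at most $k$ pieces, so the running time is polynomial. ∎

**Proof of Theorem 2.** Part (a) is Lemma 3 with $W=1$.

For (b), put $P=\rho L/(\rho-2)$. Serve the demands with $A_i\ge P\ell_i$ one after another at intensity $P$. Their durations $A_i/P$ lie in their windows. If their total energy is $E_0$, the remaining time is

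$$W=1-E_0/P\ge2/\rho\ge\max_i\ell_i.$$

The other demands satisfy $A_i/r_i<P/\rho$, and $(A-E_0)/W\le L$. Lemma 3 schedules them with peak at most $L+2P/\rho=P$. ∎

The order $1/\rho$ is the best possible in a comparison with $L$. Put $a=(2\rho-2)/(2\rho-1)$. Take one demand with energy $a$ and window $[a/\rho,a]$, and another with energy $1-a$ and window $[1/\rho,1]$. Then $L=1$. The peak is at least $2-a$ if the demands overlap, and at least $a/(1-1/\rho)$ otherwise. Both values equal $1+1/(2\rho-1)$.

### B. A common window

**Proof of Theorem 3(a).** Fix a rational $\gamma\in(0,1/2]$. We find a policy with peak at most $(1+3\gamma)P_{opt}$.

Suppose first that $\ell\le\gamma$, and put $P=L/(1-\ell)$. Each demand with $A_i\ge P\ell$ forms a group by itself. Collect the others into groups with energy in $[P\ell,2P\ell)$, apart from at most one smaller group. Give a group of energy $E$ its own slot of length $\max\{\ell,E/P\}\in[\ell,r]$. The slots have total length at most $A/P+\ell\le1$, and the peak is at most $P\le(1+2\gamma)P_{opt}$.

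Now suppose $\ell>\gamma$. Round the durations of an optimal policy down to values $\ell(1+\gamma)^k$ with integer $k\ge0$. This multiplies the peak by at most $1+\gamma$, and the number $J$ of such values in $[\ell,r]$ is bounded in terms of $\gamma$. Put $\beta=\gamma^2A/J$. Merge the demands of energy below $\beta$ into bundles with energy in $[\beta,2\beta)$, apart from at most one smaller bundle.

We claim that bundling costs at most $2\gamma A$. Order the small demands by duration and then by start time, and lay them along a line as segments with lengths equal to their energies. Lay the bundles along the same line. Give each bundle the time interval of the demand that covers its left endpoint.

At any time, the active small demands of one duration occupy a single block of the line. The bundles starting in that block have total energy at most its length plus $2\beta$. So the load grows by at most $2\beta J/\ell\le2\gamma A$.

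At most $J/\gamma^2+1$ demands remain. In order of start time, move each one left to the latest new end time among the demands that originally preceded it, or to $0$ if there are none. Disjoint demands stay disjoint. Pairwise intersecting intervals have a common point, so the peak does not increase. All start times are now sums of durations, and exhaustive search over a bounded number of policies finishes the task. ∎

Part (b) is proved in Appendix B.

## V. Proof of Theorem 1

We reduce from the following problem. Given positive integers $b_1,\dots,b_K$ with sum $mB$, decide whether they can be split into $m$ sets of sum $B$. This is NP-hard for every fixed $m\ge2$, by adding $m-2$ copies of $B$ to an instance of Partition with sum $2B$.

**The instance.** Let $q$ be a common denominator of the cell widths. Put

$$\eta=\min\{\varepsilon,1/q\},\qquad t_k=\eta M^{-k},\qquad T=1+t_1+\dots+t_{K+1}<1+\eta .$$

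To the wall add $K$ *levels* of $m$ demands each. In level $k$, one *marked* demand has $\ell=t_k+b_kt_{K+1}/B$, and the other $m-1$ demands have $\ell=t_k$. Each new demand has $r=\rho\ell$ and energy $\ell/m$. Its intensity therefore lies between $1/(\rho m)$ and $1/m$.

We work on the horizon $[0,T]$. The total energy is $T$. Dividing all times and energies by $T$ leaves intensities unchanged and gives an instance of the form required in the theorem. For fixed $\rho$ and $m$, the wall is a fixed finite list, so the reduction takes polynomial time.

**A partition gives a tiling.** Tile $[0,1]^2$ by the wall, and divide $[1,T]\times[0,1]$ into $m$ rows of height $1/m$. Row $j$ receives one demand from each level, at its shortest duration. It receives the marked demand of level $k$ exactly when $b_k$ is in the $j$th set. Every row has length $T-1$, so $P_{opt}=H_{opt}=1$.

**A low peak gives a partition.** Take a policy with peak at most $1+\varepsilon$. By Lemma 2, all cells are high.

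List the new demands level by level. We show by induction that they are all high. Let $e$ be a demand of level $k$, and suppose all earlier new demands are high. Let $F$ consist of the cells, the earlier new demands, and $e$.

Any $m+1$ members of $F$ have total intensity at least

$$m\Bigl(\frac1m-\frac1M\Bigr)+\frac1{\rho m}=1+\frac{7m}{M}>1+\varepsilon .$$

So no $m+1$ of their intervals have a common point. By greedy colouring of intervals, $F$ splits into $m$ *chains* of pairwise disjoint intervals. Each chain has total duration at most $T$.

In each chain, the shortest durations of the cells add up to a multiple of $1/q$ that is less than $1+1/q$. This sum is therefore at most 1. The $m$ sums add up to $m$, so each equals 1.

Suppose a chain contains one demand from each of the levels $1,\dots,h-1$. The time left in it for other demands is at most

$$t_h+\dots+t_{K+1}<\frac{M}{M-1}\,t_h<2t_h. \tag{5}$$

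So it contains at most one demand of level $h$. By induction on $h$, every chain contains exactly one demand from each level that lies entirely in $F$.

Apply (5) with $h=k$ to the chain containing $e$. The duration of $e$ is less than $Mt_k/(M-1)$, and its energy is at least $t_k/m$. Its intensity therefore exceeds $(1-1/M)/m$, so $e$ is high. This completes the induction.

When $e$ is the last demand, every chain contains exactly one demand from each level. Comparing its length with $T$ shows that the numbers $b_k$ of its marked demands add up to at most $B$. The $m$ sums add up to $mB$, so each equals $B$. ∎

## VI. Conclusion

With individual windows and $\rho\ge2$, the additive guarantee of [1] remains valid, but unless P = NP its error term cannot be made arbitrarily small. For large $\rho$, the best polynomial-time approximation ratio lies between $1+\rho^{-O(\rho)}$ and $1+O(1/\rho)$. These bounds are far apart, and we do not determine the true rate. Our reduction also uses exponentially small durations, so it leaves open whether a pseudo-polynomial approximation scheme exists for large $\rho$.

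## Appendix A: Proof of Lemma 1

Let $\Gamma=\{0,\lambda,2\lambda,\dots,2\}$.

**Claim.** *Let $Q$ be a nonzero integer polynomial of degree at most $k$, and let $\lambda\le\theta\le1$. If its variables are independent and uniform on $\Gamma$, then $\Pr(|Q|<\theta^k)\le2k\theta$.*

We use induction on the number of variables. A nonzero integer constant has absolute value at least 1. In general, let $a$ be the degree of $Q$ in the first variable. By induction, its leading coefficient has absolute value at least $\theta^{k-a}$, except with probability $2(k-a)\theta$. Outside that event, $|Q|<\theta^k$ requires the first variable to be within $\theta$ of one of $a$ complex roots. Each root accounts for at most $2\theta/\lambda+1$ points of $\Gamma$, and so for probability at most $2\theta$. This proves the claim.

For an admissible graph, define the integer polynomials

$$U_i=\sum_jS_{ij}H_{ij},\qquad V_j=\sum_iS_{ij}H_{ij},\qquad Q_{ij}=S_{ij}H_{ij}-U_iV_j .$$

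Each $Q_{ij}$ has degree at most 4. Call the graph *regular* if all its $Q_{ij}$ vanish identically.

**Excluding the other graphs.** Fix a graph that is not regular, and one nonzero $Q_{ij}$. Suppose (1) holds for some balanced $(u,v)$ and some $z$. Round $z$ to $z'\in\Gamma^\nu$.

Every form has absolute value at most $2\nu+1\le M$ on $[0,2]^\nu$, and rounding changes it by at most $M\lambda/4$. So (1) holds at $z'$ with error $M^2\lambda$. Summing over either index, we see that all $U_i(z')$ and $V_j(z')$ are within $M^3\lambda$ of $u_i$ and $v_j$, respectively. For the chosen polynomial this gives

$$|Q_{ij}(z')|\le M^2\lambda+3M^3\lambda<\theta^4,\qquad\text{where }\theta=M\lambda^{1/4}=M^{1-5M}.$$

By the claim, there are at most $8\theta(3/\lambda)^\nu$ such points $z'$. Each confines the $\nu$ free coordinates $u_1,\dots,u_{N-1},v_1,\dots,v_{m-1}$ to a closed cube of side $2M^3\lambda$.

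The balanced pairs form an open cube of side $2M^{-3}$ in these coordinates. The cubes from all graphs that are not regular cover a fraction of it of at most

$$M^{3M}\cdot8\theta\cdot(3M^6)^\nu\le8M^{1-M/4}<1 .$$

The uncovered set is open and nonempty, so it contains a rational point $(u,v)$. For this pair, only regular graphs can satisfy (1).

**Regular graphs.** Suppose a regular graph satisfies (1) at $z$. Then $U_i(z)$ and $V_j(z)$ are within $M\lambda$ of $u_i$ and $v_j$. In particular they lie strictly between 0 and 1. As $U_i$ and $V_j$ have integer coefficients, neither is constant.

The identity

$$U_iV_j=S_{ij}H_{ij}$$

now forces all four factors to have degree one. The forms $S_{ij}$ and $H_{ij}$ have coefficients in $\{0,\pm1\}$, so they are irreducible in $\mathbb Z[z_1,\dots,z_\nu]$. By unique factorization, $H_{ij}$ equals $\pm U_i$ or $\pm V_j$. Evaluating at $z$ proves the lemma. ∎

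## Appendix B: Proof of Theorem 3(b)

Put $g=1-2r$, so that $0<g<\ell$. Fix a rational $y>0$ with $g+2ry<\ell$. Then $y<1/2$.

Take an instance of Partition with sum $2B$ and add four numbers equal to $4B$. Any equal split puts two of the added numbers on each side, so the answer is unchanged. Create *small* demands with energies proportional to all these numbers and with total energy $2y(r+g)$. Add two *large* demands of energy $r(1-y)$. The total energy is $1-g(1-2y)$.

Suppose an equal split exists. Serve the large demands on $[0,r)$ and $[1-r,1)$. Each half of the small demands consists of two groups with energies in the ratio $4:5$. Consecutive slots of lengths $\frac49(r+g)$ and $\frac59(r+g)$, both in $[\ell,r]$, serve that half at constant load $y$. Put one half on $[0,r+g)$ and the other on $[r,1)$. The peak is 1.

Conversely, suppose the peak is at most 1. The large demands have intensity at least $1-y$, so they are disjoint. Their durations lie in $[r(1-y),r]$, so the time $g'$ that they leave uncovered satisfies $g\le g'<\ell$. Every small demand therefore overlaps a large one.

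At an uncovered time, an active small demand must also cover the nearer end of a neighbouring large demand. The small demands covering any one such end have total intensity at most $y$. So the load at uncovered times is at most $2y$ between the large demands, and at most $y$ elsewhere. Hence

$$1-g(1-2y)\le(1-g')+2yg'=1-g'(1-2y).$$

Since $g'\ge g$, equality holds throughout. The large demands have duration $r$, all uncovered time lies between them, and the load is $2y$ there and 1 elsewhere.

It follows that no small demand overlaps both large demands. Those overlapping the left one supply load exactly $y$ on $[0,r+g)$. Their energy is $y(r+g)$, which gives an equal split. ∎
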